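# Breakdown Points and the Attainable Tail Behavior of Equivariant Regression Estimators

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

He, Jurečková, Koenker and Portnoy linked finite-sample tail performance to the breakdown point for monotone location estimators and for several regression estimators. We study this link for all measurable regression equivariant estimators, at any fixed design of full rank, with contamination in the responses.

Under algebraic tails, the least favorable performance of any such estimator is exactly a breakdown count in which moderate outliers are counted fractionally. Under exponential tails with a regular density, we characterize the performances compatible with a given breakdown point. They are also the performances compatible with the corresponding guarantee under algebraic tails. Consequently, every estimator is matched or improved on three criteria by one for which the first two coincide. The criteria are breakdown at almost all samples, least favorable performance under algebraic tails, and performance at all regular exponentially tailed laws.

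At the normal law the optimum is the reciprocal of a leverage computed after deleting observations, and least trimmed squares attains it. We also find the exact tail performance of least median of squares under Student-like densities, for designs in general position and odd $n>2p$.

## 1. Introduction

Jurečková (1981) proposed judging a location estimator, at a fixed sample size, by comparing its tails with those of one observation. He, Jurečková, Koenker and Portnoy (1988), cited below as HJKP, carried this idea to the linear model $Y=X\beta+e$. Here $X$ is a fixed $n\times p$ matrix of rank $p$ with rows $x_i$, and the errors are independent with a common symmetric, absolutely continuous law $F$.

Throughout, an *estimator* is a Borel map $T:\mathbf R^n\to\mathbf R^p$ with $T(y+Xb)=T(y)+b$. With $\gamma(b)=\max_i|x_ib|$, its tail performance is

$$B(a,T,F)=\frac{-\log P_F\{\gamma(T(e))>a\}}{-\log(1-F(a))}.$$

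The lower and upper limits as $a\to\infty$ are written $\underline B(T,F)$ and $\overline B(T,F)$. Following Donoho and Huber (1983), $m^*(T,y)$ is the least number of coordinates of $y$ whose replacement can make $T$ unbounded, so the breakdown point is $m^*/n$.

Two classes of laws are considered.

- $F$ is of *Type I* with exponent $r>0$ if $-\log(1-F(a))\sim\kappa a^r$ for some $\kappa>0$. We call it *regular* if its density is bounded away from zero on bounded sets and $-\log f(z)\sim\kappa|z|^r$.
- $G$ is of *Type II* with index $\alpha>0$ if $-\log(1-G(a))\sim\alpha\log a$. We call it *regular* if its density lies between two positive multiples of $(1+|z|)^{-1-\alpha}$.

The normal, logistic, Laplace and Student laws are all regular.

For a location estimator that is monotone in each observation, and a law of either type, Theorem 1.1 of HJKP gives

$$m^*\le\underline B\le\overline B\le n-m^*+1. \tag{1.1}$$

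In regression they obtained corresponding lower bounds under Type II errors for $l_1$-type estimators, least median of squares and S-estimators. They concluded that heavy-tail performance and breakdown are nearly the same notion. They also suggested that high breakdown has an unavoidable cost under light tails.

Kušnier and Mizera (2001) proved analogues of (1.1) for translation and scale equivariant location estimators, and Zuo (2003) studied multivariate location. In regression, Jurečková, Koenker and Portnoy (2001) returned to least squares, and Jurečková (2012) treated a class of equivariant estimators and their one-step versions. Müller (1995) and Mizera and Müller (1999) determined breakdown points at fixed designs. Morgenthaler (1991) and Stefanski (1991) observed that positive breakdown can be costly in finite-sample efficiency. To our knowledge, the combinations of breakdown and tail performance that can be attained have not been determined before.

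To describe them, write $|y|_{(1)}\le\dots\le|y|_{(n)}$ for the ordered absolute coordinates of $y$, and put $\|y\|_r=(\sum|y_i|^r)^{1/r}$ for every $r>0$. Let $d$ be the least number of nonzero coordinates of $Xb$ over $b\ne0$. If the design is in general position, meaning that any $p$ rows are independent, then $d=n-p+1$. With $[\,\cdot\,]$ denoting integer part, define

$$\bar m=\Big[\frac{d+1}{2}\Big],\qquad D_m(r)=\min_{\gamma(b)=1}\ \sum_{i=1}^{n-m+1}|Xb|_{(i)}^r .$$

In the location model $D_m(r)=n-m+1$. Call a function $w:(0,\infty)\to[0,\infty)$ *feasible* if, for every $y$, the set

$$K_w(y)=\{\theta\in\mathbf R^p:\ w(r)\,\gamma(\theta-b)^r\le\|y-Xb\|_r^r\ \text{ for all } r>0,\ b\in\mathbf R^p\}$$

is nonempty. This is a geometric condition on $w$ and the design, and it makes no reference to robustness.

**THEOREM 1.1.** *Let $1\le m\le\bar m$ be an integer and let $w:(0,\infty)\to[0,\infty)$. For each $r$ fix a regular Type I law $F_r$ with exponent $r$. The following are equivalent.*

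*(a) Some estimator has $\underline B(T,F_r)\ge w(r)$ for all $r$, and $m^*(T,y)\ge m$ on a set of samples that is not Lebesgue null.*

*(b) Some estimator has $\underline B(T,F_r)\ge w(r)$ for all $r$, and $\overline B(T,G)>m-1$ for at least one regular Type II law $G$.*

*(c) The function $w$ is feasible, and $w(r)\le D_m(r)$ for all $r$.*

*(d) A single estimator has $m^*(T,y)\ge m$ at every sample, $\underline B(T,G)\ge m$ at every Type II law, and $\underline B(T,F)\ge w(r)$ for every $r$ and every Type I law with exponent $r$. These laws need not be regular.*

Thus $D_m(r)$ is the regression form of the upper bound in (1.1). It requires no monotonicity, continuity or scale equivariance, and it is the only restriction that robustness adds. Moreover, breakdown and heavy-tail performance add exactly the same restriction.

For an individual estimator these two quantities can be far apart, in either direction (Section 2). Nevertheless, they agree on a class of estimators that loses nothing on the criteria below.

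**THEOREM 1.2.** *For every estimator $T$ there are an estimator $T^\#$ and an integer $m$ with the following properties, where minima are over all Type II laws.*

*(i) $m^*(T^\#,y)=m=\min_G\underline B(T^\#,G)$ for almost all $y$.*

*(ii) $m^*(T,y)\le m$ for almost all $y$, and $\min_G\underline B(T,G)\le m$.*

*(iii) $\underline B(T,F)\le\underline B(T^\#,F)$ for every regular Type I law $F$.*

*If $m<\bar m$, then also $\overline B(T,G)\le m=\lim_{a\to\infty}B(a,T^\#,G)$ for every regular Type II law $G$.*

Section 2 gives a deterministic formula for $\min_G\underline B(T,G)$. Section 3 proves the two theorems above and evaluates the optimum at a single law. Section 4 finds the exact performance of familiar high-breakdown estimators, and Section 5 concludes.

Below, $c$ and $C$ denote positive constants that may change from line to line, and $X_S$, $y_S$ denote the rows indexed by a set $S$.

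## 2. A Breakdown Formula for Least Favorable Tail Performance

Put $\pi(y)=\prod_i(1+|y_i|)$. Let $\lambda(T)$ be the supremum of those $\lambda\ge0$ for which there is a constant $C$ with

$$\gamma(T(y))^\lambda\le C\,\pi(y)\quad\text{for almost all } y. \tag{2.1}$$

Informally, $\lambda(T)$ counts the outliers needed to produce an error of size $a$, when an observation of size $a^u$ is counted as $u$ outliers. It obeys the same ceiling as $m^*$. The bound for $m^*$ and the splitting argument used below are standard; see Rousseeuw and Leroy (1987) and Müller (1995).

**LEMMA 2.1.** *Every estimator has $m^*(T,y)\le\bar m$ for all $y$, and $\lambda(T)\le\bar m$.*

*Proof.* Choose $b$ such that $Xb$ has exactly $d$ nonzero coordinates. Write $Xb=u-v$, where $u$ and $v$ each have at most $\bar m$ nonzero coordinates. Then $T(y+tu)-T(y+tv)=tb$, which gives the first claim.

Suppose (2.1) holds with $\lambda>0$. For each $t\ge1$ we can choose $y\in[0,1]^n$ so that it holds at both $y+tu$ and $y+tv$. Hence $t\gamma(b)\le Ct^{\bar m/\lambda}$, and so $\lambda\le\bar m$. ■

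**THEOREM 2.1.** *For every estimator $T$ and every $\alpha>0$, the minimum of $\underline B(T,G)$ over Type II laws of index $\alpha$ equals $\lambda(T)$. It is attained by a law with a positive density and with $1-G(a)\sim ca^{-\alpha}$.*

*Proof.* Let $0<\lambda<\lambda(T)$ and $0<\alpha'<\alpha$. By (2.1) and independence,

$$E\,\gamma(T(e))^{\lambda\alpha'}\le C\{E(1+|e_1|)^{\alpha'}\}^n<\infty .$$

Markov's inequality now gives $\underline B(T,G)\ge\lambda(T)$. This inequality is trivial if $\lambda(T)=0$.

For the converse put $\lambda_j=\lambda(T)+1/j$. The set

$$A_j=\{y:\gamma(T(y))^{\lambda_j}>2^{n+j}\pi(y)\}$$

has positive measure. By the Lebesgue density theorem it fills at least half of some cube $I_{1j}\times\dots\times I_{nj}$ with center $y^j$ and side at most one. On this cube $\pi(y)\ge2^{-n}\pi(y^j)$. So on at least half of the cube,

$$\gamma(T(y))>a_j:=\{2^j\pi(y^j)\}^{1/\lambda_j},$$

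and $a_j\to\infty$.

Let $G_0$ be Student's law with $\alpha$ degrees of freedom, and let $V_I$ be the uniform law on an interval $I$. Normalize the finite measure

$$G_0+\sum_{j\ge1}\sum_{i=1}^n j^{-2}(1+|y_i^j|)^{-\alpha}\,(V_{I_{ij}}+V_{-I_{ij}})$$

to obtain a symmetric law $G$ with positive density. The mass that the $(i,j)$ term gives to $(a,\infty)$ vanishes when $a>1+|y_i^j|$, and is at most $2j^{-2}a^{-\alpha}$ otherwise. By dominated convergence the double sum contributes $o(a^{-\alpha})$ to the tail. Thus $1-G(a)\sim ca^{-\alpha}$.

Keeping only the $(i,j)$ term in the law of $e_i$, we find for large $j$ that

$$P_G\{\gamma(T)>a_j\}\ge cj^{-2n}\pi(y^j)^{-\alpha}=cj^{-2n}2^{\alpha j}a_j^{-\alpha\lambda_j}\ge a_j^{-\alpha\lambda_j}.$$

Hence $\underline B(T,G)\le\lambda(T)$. ■

We shall need some resistant estimators. Call a function $\sigma$ on $\mathbf R^n$ an *$h$-scale* if it is continuous, positively homogeneous, and satisfies

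$$|u|_{(h)}\le\sigma(u)\le C_1|u|_{(h)}$$

for some constant $C_1$. The next lemma is a form of the usual breakdown argument; compare Lemma 4.4 of HJKP.

**LEMMA 2.2.** *Let $n-d<h\le n$, and put $k=n-h+1$, $q=d+1-k$ and $\mu=\min(k,q)$. If $T(y)$ minimizes an $h$-scale of $y-Xb$ over $b$, then $\gamma(T(y))\le C|y|_{(n-\mu+1)}$. In particular, $m^*(T,y)\ge\mu$ for all $y$, and $\lambda(T)\ge\mu$.*

*Proof.* By the definition of $d$ and compactness, there is $c_0>0$ with

$$|Xb|_{(n-d+1)}\ge c_0\gamma(b)\quad\text{for all } b. \tag{2.2}$$

Comparing $T$ with $b=0$ gives a set $S$ of $h=n-d+q$ indices such that

$$|y_i-x_iT|\le C_1|y|_{(h)},\qquad i\in S. \tag{2.3}$$

By (2.2), at least $q$ of these indices have $|x_iT|\ge c_0\gamma(T)$. Therefore

$$c_0\gamma(T)\le|y|_{(n-q+1)}+C_1|y|_{(n-k+1)}.$$

This proves the bound and the claim about $m^*$. The claim about $\lambda$ follows from $|y|_{(n-\mu+1)}^\mu\le\pi(y)$. ■

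For $m\le\bar m$ let $L_m$ be Rousseeuw's (1984) least trimmed squares estimator with $h=n-m+1$. Specifically, among the sets $S$ of size $h$, take the first, in a fixed order, whose least squares fit has the smallest residual sum of squares. Let $L_m(y)$ be that fit and $s_m(y)^2$ that sum. Each $X_S$ has rank $p$, so $L_m$ is well defined, Borel, and regression and scale equivariant. It minimizes the $h$-scale $(\sum_{i\le h}|u|_{(i)}^2)^{1/2}$, and here $q\ge k=m$. Hence

$$\gamma(L_m(y))+s_m(y)\le C|y|_{(n-m+1)}. \tag{2.4}$$

Taking $m=\bar m$, and using Lemma 2.1 and Theorem 2.1, we obtain the following.

**COROLLARY.** *For every $\alpha>0$, $\max_T\min_G\underline B(T,G)=\bar m$, where $G$ ranges over the Type II laws of index $\alpha$.*

*Remarks.* HJKP suggested that their guarantee $[(n-p+1)/2]$ might be the best possible. As a guarantee over all Type II laws, at designs in general position, it is best when $n-p$ is odd and one short when $n-p$ is even.

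No inequality between $m^*$ and $\lambda$ holds for all estimators. Take $2\le m\le\bar m$ and a vector $v\neq0$ in $\mathbf R^p$. The estimator $L_m+v\log(1+\|y-XL_m\|_2)$ has $m^*=1$ and $\lambda\ge m$. The estimator $L_m+v\exp(s_m)$ has $m^*\ge m$ and $\lambda=0$, because $s_m$ grows linearly on an open cone. This is why Theorem 1.2 passes from $T$ to $T^\#$.

## 3. Tail Behavior of Robust Estimators under Exponential Tails

We begin with the upper bound. The idea is that a robust estimator must follow $n-m+1$ observations lying near a common fit, even when that fit is wrong.

**THEOREM 3.1.** *Let $T$ be an estimator, let $1\le m\le n$, and let $F$ be of Type I with exponent $r$.*

*(i) If $F$ is regular and $m^*(T,y)\ge m$ on a non-null set of samples, then $\overline B(T,F)\le D_m(r)$.*

*(ii) If $F$ is regular and $\overline B(T,G)>m-1$ for some regular Type II law $G$, then $\underline B(T,F)\le D_m(r)$.*

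*(iii) If $\gamma(T(y))\le C_2(1+|y|_{(n-m+1)})$ for all $y$, then $\overline B(T,F)\le D_m(r)$, whether or not $F$ is regular.*

*Proof.* A regular $F$ satisfies $f(z)\ge c_\epsilon\exp\{-(1+\epsilon)\kappa|z|^r\}$ for every $\epsilon>0$. Consequently, for Borel sets $A_t$ whose volumes stay bounded away from zero as $t\to\infty$,

$$\sup_{y\in A_t}\|y\|_r^r\le(\Delta+o(1))t^r\quad\Longrightarrow\quad-\log P_F(e\in A_t)\le(\Delta+o(1))\kappa t^r. \tag{3.1}$$

Put $h=n-m+1$ and $D=D_m(r)$. Fix a set $S$ of size $h$ and a vector $b$ with $\gamma(b)=1$ and $\|X_Sb\|_r^r=D$.

(i) For an integer $M$, let $E_M$ consist of those $u\in[-M,M]^S$ such that $\gamma(T(y))\le M$ whenever $y_S=u$. If $m^*(T,y)\ge m$, then $y_S\in E_M$ for some $M$. So some $E_M$ has outer measure $\delta>0$. Consider the Borel set

$$A_t=\{y:\ y_i\in[0,1]\text{ for } i\notin S,\ \ \|y_S-tX_Sb\|_\infty\le M,\ \ \gamma(T(y)-tb)\le M\}.$$

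Fix the coordinates outside $S$ in $[0,1]$. By equivariance, the resulting section of $A_t$ contains $E_M+tX_Sb$. Thus $A_t$ has volume at least $\delta$. On $A_t$ we have $\gamma(T)\ge t-M$ and $\|y\|_r^r\le(D+o(1))t^r$. Apply (3.1) with $t=a+M+1$.

(ii) Let $\alpha$ be the index of $G$, and fix $0<\epsilon<1/2$. By hypothesis, along some sequence $t\to\infty$,

$$P_G\{\gamma(T)>\epsilon t\}=o(t^{-\alpha(m-1)}). \tag{3.2}$$

The box

$$R_t=\{y:\ |y_i-tx_ib|\le1\text{ for } i\in S,\ \ |y_i|\le\epsilon t\text{ for } i\notin S\}$$

has volume $2^h(2\epsilon t)^{m-1}$. Let $R_t'$ be the part of it where $\gamma(T(y)-tb)>\epsilon t$.

On the translate $R_t'-tXb$ we have $\gamma(T)>\epsilon t$, and the joint density under $G$ is at least $ct^{-(1+\alpha)(m-1)}$. By (3.2), $R_t'$ therefore has volume $o(t^{m-1})$. So the volume of $A_t=R_t\setminus R_t'$ is eventually bounded away from zero along the sequence.

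On $A_t$ we have $\gamma(T)>(1-2\epsilon)t$ and $\|y\|_r^r\le(D+n\epsilon^r+o(1))t^r$. By (3.1),

$$\underline B(T,F)\le(D+n\epsilon^r)/(1-2\epsilon)^r.$$

Now let $\epsilon\to0$.

(iii) For $u\ge0$ and $\epsilon>0$, the Type I condition alone gives

$$P\{tu\le e_1\le t(u+\epsilon)\}=\exp\{-\kappa t^r(u^r+o(1))\}.$$

By symmetry, the event that $|e_i-tx_ib|\le\epsilon t$ for all $i\in S$ has probability at least $\exp\{-\kappa t^r(D+o(1))\}$. On this event $\gamma(T-tb)\le C_2(1+\epsilon t)$, so $\gamma(T)>(1-2C_2\epsilon)t$ for large $t$. Hence $\overline B(T,F)\le D/(1-2C_2\epsilon)^r$ for all small $\epsilon$. ■

We next find the restriction that applies to every estimator, robust or not. Let $w_T(r)$ be the supremum of $\underline B(T,F)$ over the regular Type I laws with exponent $r$. Theorem 3.1(i) with $m=1$ shows that $w_T\le D_1<\infty$. Describing the best possible accuracy by an intersection of balls is an idea familiar from optimal recovery (Micchelli and Rivlin, 1977).

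**LEMMA 3.1.** *For every estimator $T$, the function $w_T$ is feasible.*

*Proof.* Write $w=w_T$ and suppose that $K_w(y)$ is empty. This set is the intersection of the compact balls

$$\{\theta:\gamma(\theta-b)\le w(r)^{-1/r}\|y-Xb\|_r+\eta\}$$

over all $b$, all $\eta>0$, and all $r$ with $w(r)>0$. Finitely many of these balls already have empty intersection. So there are pairs $(r_j,b_j)$, $j=1,\dots,J$, and $\eta>0$ such that every $\theta$ satisfies

$$\gamma(\theta-b_j)>\rho_j+\eta\ \text{ for some } j,\qquad\text{where }\rho_j=w(r_j)^{-1/r_j}\|y-Xb_j\|_{r_j}.$$

Apply this to $\theta=T(z)/t$, with $z\in ty+[0,1]^n$ and $t=1,2,\dots$. For one fixed $j$ and infinitely many $t$, the inequality $\gamma(T(z)-tb_j)>t(\rho_j+\eta)$ holds on a part of this cube of volume at least $1/J$.

Translate that part by $-tXb_j$, and use equivariance and (3.1). For every regular $F$ with exponent $r_j$ we obtain

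$$\underline B(T,F)\le\frac{\|y-Xb_j\|_{r_j}^{r_j}}{(\rho_j+\eta)^{r_j}}=w(r_j)\Big(\frac{\rho_j}{\rho_j+\eta}\Big)^{r_j}.$$

The right side does not depend on $F$ and is smaller than $w(r_j)$. This contradicts the definition of $w_T$. ■

It remains to show that the two restrictions can be met together. We accept a light-tail estimate only when it is close to a resistant one, a device related to that of Jurečková and Portnoy (1987). Our tolerance grows slightly faster than the trimmed residual scale, and this prevents any loss under either type of tail.

**LEMMA 3.2.** *Condition (c) of Theorem 1.1 implies condition (d).*

*Proof.* The set $K_w(y)$ is nonempty, closed and convex. Let $T_1(y)$ be its point nearest, in Euclidean distance, to the least squares estimate $\hat\beta(y)$. Since $K_w(y+Xb)=K_w(y)+b$, the map $T_1$ is equivariant. Since $K_w$ has closed graph, the distance from $\hat\beta(y)$ to $K_w(y)$ is lower semicontinuous. So $T_1$ has a Borel graph and is therefore Borel. Taking $b=0$ in the definition of $K_w$ gives

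$$w(r)\gamma(T_1(y))^r\le\|y\|_r^r\quad\text{for all } r. \tag{3.3}$$

Write $L=L_m(y)$ and $s=s_m(y)$, and define the estimator

$$T^\#(y)=\begin{cases}T_1(y)&\text{if }\gamma(T_1(y)-L)\le s\log(2+s),\\ L&\text{otherwise.}\end{cases} \tag{3.4}$$

*Breakdown and Type II laws.* Put $\tau=|y|_{(n-m+1)}$. By (2.4), $\gamma(T^\#)\le C\tau\log(2+\tau)$. Hence $m^*(T^\#,y)\ge m$ for all $y$. Since $(1+\tau)^m\le\pi(y)$, also $\lambda(T^\#)\ge m$. Theorem 2.1 then gives $\underline B(T^\#,G)\ge m$ for every Type II law.

*Type I laws.* Fix $r$ with $w(r)>0$. We claim that for each $\epsilon>0$ there is a constant $C_\epsilon$ with

$$w(r)\gamma(T^\#(y))^r\le(1+\epsilon)\|y\|_r^r+C_\epsilon\quad\text{for all } y. \tag{3.5}$$

In the first case of (3.4) this follows from (3.3). In the second case, (2.4) and (3.3) give

$$s\log(2+s)<\gamma(T_1-L)\le C\|y\|_\infty .$$

So $s=o(\|y\|_\infty)$, uniformly as $\|y\|_\infty\to\infty$ within this case. On the set $S$ selected by $L$ we have $|x_iL|\le|y_i|+s$. Therefore

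$$w(r)\gamma(L)^r\le D_m(r)\gamma(L)^r\le\sum_{i\in S}|x_iL|^r\le\sum_{i\in S}(|y_i|+s)^r\le(1+o(1))\|y\|_r^r .$$

The last step uses the uniform continuity of $z^r$ on $[0,2]$ and $\|y\|_\infty\le\|y\|_r$. Since $L$ is bounded on bounded sets, (3.5) follows.

For any Type I law with exponent $r$ and any $0<\epsilon<1$, we have $E\exp\{(1-\epsilon)\kappa\|e\|_r^r\}<\infty$. By (3.5) and Markov's inequality,

$$P_F\{\gamma(T^\#)>a\}\le C\exp\Big\{-\frac{1-\epsilon}{1+\epsilon}\,\kappa\,w(r)a^r\Big\}.$$

Letting $\epsilon\to0$ gives $\underline B(T^\#,F)\ge w(r)$. ■

*Proof of Theorem 1.1.* Assume (a) or (b). Then $w\le w_T$, so $w$ is feasible by Lemma 3.1. Also $w\le D_m$, by Theorem 3.1(i) or (ii). This is (c). Lemma 3.2 gives (d), and (d) implies both (a) and (b). ■

*Proof of Theorem 1.2.* Let $m$ be the largest integer in $\{1,\dots,\bar m\}$ such that $w_T(r)\le D_m(r)$ for all $r$. By Lemma 3.1 we may apply Lemma 3.2 with $w=w_T$. The resulting estimator $T^\#$ satisfies (iii), has $m^*\ge m$ at every sample, and has $\underline B\ge m$ at every Type II law.

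If $m=\bar m$, the remaining inequalities follow from Lemma 2.1 and Theorem 2.1.

If $m<\bar m$, then by maximality some regular $F$, with exponent $r$ say, satisfies

$$\underline B(T^\#,F)\ge\underline B(T,F)>D_{m+1}(r).$$

Apply Theorem 3.1(i) and (ii) with $m+1$ in place of $m$. They show that both estimators have $m^*\le m$ almost everywhere, and $\overline B\le m$ at every regular Type II law. ■

*Remark.* The estimator (3.4) need not be scale equivariant. It becomes so if the tolerance is replaced by $Ms$ for a constant $M$. In the second case of (3.4) we then have $s\le C\|y\|_\infty/M$. For large $M$ the same proof preserves the breakdown and Type II guarantees, and gives $\underline B\ge(1-\epsilon)w(r)$ at any finitely many prescribed exponents.

For a single exponent, feasibility reduces to the number

$$U(r)=\inf_y\ \sup_\theta\ \inf_{b\ne\theta}\ \frac{\|y-Xb\|_r^r}{\gamma(\theta-b)^r}.$$

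**THEOREM 3.2.** *Let $F$ be a regular Type I law with exponent $r$, and let $1\le m\le\bar m$. Among estimators with $m^*\ge m$ at every sample,*

$$\max_T\underline B(T,F)=\min\{D_m(r),U(r)\}.$$

*(i) If $r=2$, or if $p=1$ and $r\ge1$, this value is $D_m(r)$.*

*(ii) In the location model with $r<1$, it is*

$$\min\big\{n-m+1,\ \big([n/2]^{1/r}+[(n+1)/2]^{1/r}\big)^r\big\}.$$

*Proof.* A function $w$ that vanishes except at $r$ is feasible exactly when $w(r)\le U(r)$. The case of equality is included because nested nonempty compact sets have a common point. The formula now follows from Theorem 1.1.

For $r=2$, least squares satisfies

$$D_1(2)\gamma(\hat\beta-b)^2\le\|X(\hat\beta-b)\|_2^2\le\|y-Xb\|_2^2.$$

Hence $U(2)\ge D_1(2)\ge D_m(2)$.

For $p=1$, scale the single column $x$ so that $\max|x_i|=1$. Compact intervals have a common point exactly when they meet pairwise. So feasibility means that

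$$w(r)^{1/r}|b-b'|\le\|y-xb\|_r+\|y-xb'\|_r\quad\text{for all } y,b,b'.$$

Thus $U(r)^{1/r}=\min_u(\|u\|_r+\|x-u\|_r)$. For $r\ge1$ this equals $\|x\|_r=D_1(r)^{1/r}$, which completes (i).

In the location model we may restrict $u$ to $[0,1]^n$. For $r<1$ the function being minimized is concave there, so its minimum is at a vertex. The vertex values are $j^{1/r}+(n-j)^{1/r}$, and these are least at $j=[n/2]$. ■

*Remark.* For $r<1$ the second term in (ii) is about $2^{r-1}n$. For large $n$, a breakdown point below $1-2^{r-1}$ therefore costs nothing at such a law, and in that range the upper bound in (1.1) cannot be attained by $\underline B$.

## 4. Tail Performance of High-Breakdown Estimators of the Linear Model

At the normal law a familiar scale equivariant estimator is already optimal. For $m\le\bar m$ put

$$H_m=\max_{|S|=n-m+1}\ \max_{1\le i\le n}\ x_i(X_S'X_S)^{-1}x_i'.$$

**THEOREM 4.1.** *For every Type I law with exponent 2, $B(a,L_m,F)\to1/H_m$. If $F$ is also regular, no estimator with $m^*\ge m$ on a non-null set of samples has $\overline B(T,F)>1/H_m$.*

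*Proof.* By the Cauchy–Schwarz inequality,

$$\max_{b\ne0}\frac{(x_ib)^2}{\|X_Sb\|_2^2}=x_i(X_S'X_S)^{-1}x_i'.$$

Thus $D_m(2)=1/H_m$, and the upper bounds follow from (2.4) and Theorem 3.1(iii) and (i).

For the set $S$ selected by $L_m$, the vector $X_SL_m$ is an orthogonal projection of $y_S$. So

$$\gamma(L_m)^2\le H_m\|X_SL_m\|_2^2\le H_m\|y\|_2^2.$$

Markov's inequality, used as after (3.5), gives the lower bound. ■

*Remarks.* For $m=1$ the limit is the normal-law formula of HJKP for least squares.

The cost of robustness can be much greater in regression than in location. Take $x_i=(1,i)$ and $h=n-m+1$. The $h$ smallest values of $|x_ib|$ can always be taken at consecutive indices, so

$$H_m=\frac1h+\frac{3(2n-h-1)^2}{h(h^2-1)}.$$

The optimal normal performance falls from about $n/4$ at $m=1$ to about $n/56$ at maximal breakdown. This is a factor of 14, against a factor of 2 in the location model.

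We turn to Type II errors. The following condition on an $h$-scale says that $n-h+1$ outliers can move its minimizer.

**CONDITION N.** *Some vector $z$ with at most $n-h+1$ nonzero coordinates satisfies $\inf_b\sigma(z-Xb)<\sigma(z)$.*

Both $|u|_{(h)}$ and the least trimmed squares scale satisfy Condition N. To see this, choose $i$ and $b$ with $x_ib=1$. Put $z_i=1$, set $n-h$ other coordinates equal to 3, and set the rest to zero. For small $\theta>0$ we have $|z-\theta Xb|_{(h)}=1-\theta$, and the trimmed sum of squares is $1-2\theta+O(\theta^2)$.

**THEOREM 4.2.** *Let the estimator $T$ minimize an $h$-scale of the residuals that satisfies Condition N. Put $k=n-h+1$ and $q=d+1-k$, and assume $q\ge2$. Then*

$$\min_y m^*(T,y)=\min_G\underline B(T,G)=\min(k,q),$$

*where $G$ ranges over the Type II laws. For every regular Type II law of index $\alpha$,*

$$\lim_{a\to\infty}B(a,T,G)=\min\Big\{k,\ q+\frac{q-1}{\alpha}\Big\}.$$

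*Proof.* All probabilities refer to a regular $G$, and $a$ is large. We exhibit two ways to make $T$ large, and then bound the probability of all ways.

*Scattered outliers.* Take $z$ from Condition N and $b_1$ with $\sigma(z-Xb_1)<\sigma(z)$. By continuity there is $\delta>0$ such that $\sigma(y-Xb_1)<\sigma(y-Xb)$ whenever $\|y-z\|_\infty\le\delta$ and $\gamma(b)\le\delta$. By homogeneity, $\|y-tz\|_\infty\le\delta t$ implies $\gamma(T(y))>\delta t$. Hence $m^*(T,0)\le k$, and

$$P\{\gamma(T)>a\}\ge ca^{-\alpha k}. \tag{4.1}$$

By Theorem 2.1, $\lambda(T)\le k$.

*Aligned outliers.* Choose $b_0\ne0$ such that $Z=\{i:x_ib_0=0\}$ has $n-d$ elements. Choose a set $Q$ of $q$ indices outside $Z$, so that $|Z\cup Q|=h$. Let $u$ agree with $Xb_0$ on $Q$ and vanish elsewhere.

Let $J$ be any set of $h$ indices disjoint from $Q$, and take $i\in J\setminus Z$. The unit vector at $i$ is not in the column space of $X_J$. Otherwise some $b\ne0$ would annihilate $h-1>n-d$ rows of $X$. So, among the vectors $v$ that vanish on $Z\cup Q$, those with $v_J$ in this column space form a proper subspace. Avoiding finitely many such subspaces, we obtain a vector $v$ vanishing on $Z\cup Q$, and $\eta>0$, with

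$$\|v_J-X_Jb\|_\infty\ge\eta\quad\text{for all such } J\text{ and all } b. \tag{4.2}$$

If there is no such $J$, take $v=0$ and $\eta=1$.

Fix $0<\epsilon<\eta/(1+C_1)$, and suppose that $\|y-v-tu\|_\infty\le\epsilon$. The fit $tb_0$ has absolute residuals at most $\epsilon$ on $Z\cup Q$. Hence $T(y)$ has $h$ absolute residuals at most $C_1\epsilon$. By (4.2), one of these has its index in $Q$. Therefore

$$\gamma(T(y))\ge t\min_{i\in Q}|u_i|-(1+C_1)\epsilon .$$

It follows that $m^*(T,v)\le q$. Since $\pi(y)\le Ct^q$ on these cubes for $t\ge1$, also $\lambda(T)\le q$. Together with Lemma 2.2 and Theorem 2.1, this proves the first assertion.

For a large constant $M$, the union of the cubes over $Ma\le t\le2Ma$ lies in $\{\gamma(T)>a\}$. It has volume at least $ca$, and the joint density on it is at least $ca^{-(1+\alpha)q}$. Thus

$$P\{\gamma(T)>a\}\ge ca^{-\alpha q-(q-1)}. \tag{4.3}$$

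*The matching bound.* Put $\tau=|e|_{(h)}$ and $\delta_0=c_0/(4C_1)$. The event $\tau>\delta_0a$ requires $k$ errors of absolute value above $\delta_0a$, so its probability is at most $Ca^{-\alpha k}$.

The rest of $\{\gamma(T)>a\}$ is covered by events $E_t$, where $t=1,2,4,\dots$ and $t\le2\delta_0a$. Here $E_t$ requires $\gamma(T)>a$ and $\tau\le t$, and also $\tau>t/2$ if $t>1$.

On $E_t$, order the set $S$ of (2.3) by increasing $|x_iT|$. Let $S'$ be its first $n-d+1$ indices and $Q'$ its last $q$ indices. These two sets share exactly one index $i_0$. Three facts hold on $E_t$.

1. For every $i\in Q'$, (2.2) and (2.3) give $|e_i|>c_0a-C_1t\ge c_0a/2$.
2. The matrix $X_{S'}$ has rank $p$, so $x_j=\ell_jX_{S'}$ for a row vector $\ell_j$ depending only on $S'$ and $j$. By (2.3), $|e_j-\ell_je_{S'}|\le Ct$ for each $j\in Q'\setminus\{i_0\}$.
3. If $t>1$, at least $k$ errors exceed $t/2$ in absolute value. So there is a set $R$ of $(k-q)_+$ such indices disjoint from $Q'$.

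There are finitely many choices of $(S',Q',R)$, with $R$ taken empty when $t=1$. Fix one choice, and condition on all errors whose indices are outside $Q'\setminus\{i_0\}$. Each of the remaining $q-1$ errors must lie in a given interval of length $Ct$, at a point where the density is at most $Ca^{-1-\alpha}$. Integrating over the conditions on $e_{i_0}$ and $e_R$, and summing over the choices, gives

$$P(E_t)\le C\,(ta^{-1-\alpha})^{q-1}\,a^{-\alpha}\,t^{-\alpha(k-q)_+}.$$

The right side is a power of $t$, so it is largest at an endpoint of $[1,2\delta_0a]$. The endpoint values are of order $a^{-\alpha q-(q-1)}$ and $a^{-\alpha\max(k,q)}$. There are $O(\log a)$ values of $t$, so

$$P\{\gamma(T)>a\}\le C\log a\,\big(a^{-\alpha k}+a^{-\alpha q-(q-1)}\big).$$

With (4.1) and (4.3), this proves the limit. ■

For least median of squares at a design in general position, HJKP obtained $[n/2]-p+2\le\underline B\le\overline B\le[n/2]+1$. Taking $h=(n+1)/2$ and $d=n-p+1$ in Theorem 4.2 resolves this gap for odd $n$.

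**COROLLARY.** *Let $n>2p$ be odd and let the design be in general position. For least median of squares and any regular Type II law of index $\alpha$,*

$$\lim_{a\to\infty}B(a,T,G)=\min\Big\{[n/2]+1,\ \ [n/2]-p+2+\frac{[n/2]-p+1}{\alpha}\Big\}.$$

*For each $\alpha$, some Type II law of index $\alpha$ gives $\underline B=[n/2]-p+2$.*

*Remark.* Both bounds of HJKP are therefore sharp. At a regular law with $p\ge2$, however, the performance strictly exceeds the breakdown count $[n/2]-p+2$. It equals their upper bound as soon as $[n/2]\ge(1+\alpha)(p-1)$. The reason is that the smallest damaging set of outliers must be aligned, and alignment is unlikely under a regular density.

## 5. Conclusion

The link between breakdown and heavy-tail performance has two exact forms that apply to all equivariant estimators. Least favorable Type II performance always equals the fractional count $\lambda(T)$. It also equals the Donoho–Huber count, at almost every sample, on a class of estimators that is complete for the criteria of Theorem 1.2. Either form of robustness limits performance at regular Type I laws through the same quantity $D_m(r)$, and adds no other restriction.

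These results have some limits. The design is fixed and only responses are contaminated. The upper bounds at Type I laws use a regular density, except in Theorem 3.1(iii). For $p\ge2$ and $r\ne2$, the constant $U(r)$ is given only by a variational formula. Finally, for $r\ne2$ we have shown that scale equivariant estimators approach the optimum of Theorem 3.2, but not that they always attain it.
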